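# A sharp condition on the stepsize floor in penalty-based decentralized direct search

Claude

*Autonomous unpublished manuscript*

## Abstract

In the decentralized direct-search method DDS-L of Bergou, Diouane, Kungurtsev and Royer, each agent may adapt its own stepsize between a floor $\alpha_{\min}^{(k)}$ and a cap $\alpha_{\max}^{(k)}$. The known convergence theorem requires $\sum_k\rho(\alpha_{\min}^{(k)})=\infty$, where $\rho$ is the forcing function. The adaptive implementation uses no floor at all.

We determine how far the floor can be lowered. Let $\rho(\alpha)=c\alpha^p$ with $1<p<2$, and let the floor and the cap decrease to zero, the cap no faster than $k^{-1/p}$. Then the gradient of the penalty function has lower limit zero on all smooth problems where that function is bounded below if and only if $\sum_k\rho\big(1/\log(1/\alpha_{\min}^{(k)})\big)=\infty$. The critical floor is thus $\exp(-k^{1/p})$ rather than $k^{-1/p}$. Necessity follows from a nonconvex example with seven agents and coordinate polling, which also covers the uncapped method. We further show that, without a floor, the method can need a number of iterations exponential in the network diameter on convex quadratics.

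## 1 Introduction

Direct-search methods minimize a function by comparing its values along a set of directions [5]. They enlarge the stepsize after a success and reduce it after a failure. In the centralized setting this rule needs no safeguard, because the stepsize can only become small at a point where the gradient is small. The argument breaks down when several stepsizes are maintained, since each of them sees only part of the gradient. For this reason, asynchronous parallel pattern search bounds the step length after every success [7], and the linesearch methods of [4] keep every trial step above a fixed fraction of the largest one.

Bergou, Diouane, Kungurtsev and Royer [2] brought direct search to decentralized optimization. In their algorithm DDS-L, each agent polls its own part of a quadratic penalty function, of the type used to analyze decentralized gradient descent [11]. The stepsizes are confined between a floor $\alpha_{\min}^{(k)}$ and a cap $\alpha_{\max}^{(k)}$. They prove that the gradient of the penalty function has lower limit zero when the cap is square summable and

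$$\sum_k\rho\big(\alpha_{\min}^{(k)}\big)=\infty. \tag{1}$$

For their forcing functions $\rho(\alpha)=c\alpha^p$, $1<p<2$, condition (1) excludes floors that decay much faster than $k^{-1/p}$. Their adaptive experiments remove both the floor and the cap. To our knowledge, no weaker condition has been established, and it was not known whether this method needs a floor.

In this paper, we find the exact condition for the adaptive rule of [2]. For monotone bounds that tend to zero, with a cap of order at least $k^{-1/p}$, condition (1) can be replaced by

$$\sum_k\rho\left(\frac1{\log\big(1/\alpha_{\min}^{(k)}\big)}\right)=\infty, \tag{2}$$

where the sum is over large $k$. Conversely, for every such floor that violates (2), we construct a smooth nonconvex problem on which the iterates are bounded and have no stationary limit point. The floor $\exp(-k^\tau)$ is therefore safe exactly when $\tau\le1/p$. The characterization also holds for $p=2$ when $c$ is large enough.

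The logarithm in (2) has a simple meaning. An agent whose stepsize has sunk to the floor needs $R\approx\log(1/\alpha_{\min}^{(k)})$ successes to recover. During that time, its neighbors can cancel its gradient by taking steps of length $1/R$. Condition (2) says that they cannot pay the required decrease forever.

The same delay has a cost on convex problems. For $p<2$ and a zero floor, we show that an agent at distance $j$ from the only agent not initially at its own minimizer stays still for $\Omega((2/p)^j)$ iterations.

The closest negative results concern centralized methods with one stepsize. Audet [1] showed that the convergence theory of pattern search is tight, and Huang and Zhang [6] proved non-convergence of probabilistic direct search with too few directions. Our construction borrows three ideas. The iterates circulate around a cube, as in Powell's example for exact coordinate descent [8]. The function decreases along a curve on which its gradient almost vanishes, as in Whitney's example [10]. The trajectory is prescribed first and the function is interpolated afterwards, as in Bolte and Pauwels [3]. An additional difficulty here is that agents interact only through the fixed quadratic penalty.

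Section 2 recalls the algorithm. Section 3 proves that (2) is sufficient, and Section 4 that it is necessary. Section 5 gives the lower bound for convex problems, and Section 6 concludes.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $C^{1,1}$ for the functions with globally Lipschitz gradient, and $D_\oplus$ for the coordinate vectors and their negatives. The relation $X\lesssim Y$ means that $X\le BY$ for a constant $B$ depending only on the parameters $c,p,\theta$ of the algorithm.

## 2 Background on decentralized direct search

### 2.1 Penalty function

Consider $m$ agents on a connected graph. Agent $i$ has neighbors $\mathcal N_i$, a function $f_i:\mathbb R^n\to\mathbb R$, and a local copy $x_i$ of the variables. As in [2], the mixing matrix $W=[w_{ij}]$ is symmetric and stochastic, its smallest eigenvalue lies in $(-1,0]$, and $w_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$.

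For a fixed $\gamma>0$, the penalty function and its local parts are

$$\mathcal L(\mathbf x)=\sum_{i=1}^m f_i(x_i)+\frac1{2\gamma}\mathbf x^{\mathrm T}(\mathbf I-W\otimes \mathbf I_n)\mathbf x,$$

$$\mathcal L_i(x;x_{\mathcal N_i})=f_i(x)+\frac{1-w_{ii}}{2\gamma}\|x\|^2-\frac1\gamma\sum_{j\in\mathcal N_i}w_{ij}\,x^{\mathrm T}x_j .$$

The gradient of $\mathcal L_i(\cdot\,;x_{\mathcal N_i})$ at $x_i$ is the $i$th block of $\nabla\mathcal L(\mathbf x)$.

**Assumption 2.1.** Every $f_i$ has an $L$-Lipschitz gradient, and $\mathcal L$ is bounded below.

Then $\nabla\mathcal L$ is Lipschitz with constant $M=L+2/\gamma$. The lower bound on $\mathcal L$ is the property used in the proof of [2, Theorem 4.1]. It holds if every $f_i$ is bounded below. A lower bound on $\sum_if_i$ alone does not imply it, as $f_1(x)=x^2$ and $f_2(x)=-x^2$ show.

### 2.2 Algorithm with adaptive stepsizes

Let $\Pi_k$ be the projection onto $[\alpha_{\min}^{(k)},\alpha_{\max}^{(k)}]$. We study DDS-L with the adaptive rule of [2, Section 4.1], written so that both bounds hold at every iteration.

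> **Algorithm 1 (DDS-L).** Fix $\theta\in(0,1)$. All agents start from the same point $x^{(0)}$ with the same positive stepsize $\alpha^{(0)}\in[\alpha_{\min}^{(0)},\alpha_{\max}^{(0)}]$. At iteration $k$, every agent $i$ looks for $d$ in its poll set $D_i^{(k)}$ such that
> $$\mathcal L_i\big(x_i^{(k)}+\alpha_i^{(k)}d;\,x^{(k)}_{\mathcal N_i}\big)\le\mathcal L_i\big(x_i^{(k)};\,x^{(k)}_{\mathcal N_i}\big)-\rho\big(\alpha_i^{(k)}\big).$$
>
> - If there is such a $d$ (*success*), it sets $x_i^{(k+1)}=x_i^{(k)}+\alpha_i^{(k)}d$ and $\alpha_i^{(k+1)}=\Pi_{k+1}(\alpha_i^{(k)}/\theta)$.
> - Otherwise (*failure*), it sets $x_i^{(k+1)}=x_i^{(k)}$ and $\alpha_i^{(k+1)}=\Pi_{k+1}(\theta\alpha_i^{(k)})$.

All our results hold for every way of choosing among acceptable directions. We write $\mathcal S^{(k)}$ for the set of successful agents and $g_i^{(k)}$ for the $i$th block of $\nabla\mathcal L(\mathbf x^{(k)})$.

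## 3 Convergence results

### 3.1 Generic assumptions

**Assumption 3.1.** The poll sets are finite sets of unit vectors. There is $\kappa>0$ such that $\max_{d\in D_i^{(k)}}d^{\mathrm T}v\ge\kappa\|v\|$ for all $v$, $i$ and $k$.

**Assumption 3.2.** The forcing function is $\rho(\alpha)=c\alpha^p$ with $c>0$ and $1<p\le2$. The sequences $0\le\alpha_{\min}^{(k)}\le\alpha_{\max}^{(k)}\le\infty$ are nonincreasing, and

$$\alpha_{\min}^{(k)}\to0,\qquad \alpha_{\max}^{(k)}\ge c_{\max}(1+k)^{-1/p}\quad\text{for some }c_{\max}>0 .$$

Every power-law cap compatible with (1) satisfies the last inequality. The next assumption makes simultaneous steps decrease $\mathcal L$. Our negative results do not need it.

**Assumption 3.3.** Either $p<2$ and $\lim_k\alpha_{\max}^{(k)}<(2c\gamma)^{1/(2-p)}$, or $p=2$ and $2c\gamma>1$.

Define the *recovery time*

$$R_k=\max\big\{1,\lceil\log_\theta\alpha_{\min}^{(k)}\rceil\big\},$$

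with $R_k=\infty$ if $\alpha_{\min}^{(k)}=0$. This sequence is nondecreasing, and (2) means that $\sum_kR_k^{-p}=\infty$.

We also use the stepsizes of an agent that has never succeeded:

$$\beta_0=\alpha^{(0)},\qquad\beta_{k+1}=\Pi_{k+1}(\theta\beta_k).$$

Under Assumption 3.2, they are positive, nonincreasing, and tend to zero. Moreover, every agent satisfies $\alpha_i^{(k+1)}\le\alpha_i^{(k)}/\theta$.

### 3.2 Convergence analysis of Algorithm 1

**Lemma 3.1** ([2, Lemma 4.1])**.** *Let Assumptions 2.1 and 3.1 hold. If agent $i$ fails at iteration $k$ with stepsize $\alpha$, then*

$$\|g_i^{(k)}\|\le\frac1\kappa\left(\frac M2\alpha+\frac{\rho(\alpha)}\alpha\right).$$

**Lemma 3.2.** *Let Assumptions 2.1 and 3.1–3.3 hold, and set $E_k=\sum_{i\in\mathcal S^{(k)}}(\alpha_i^{(k)})^p$. Then $\sum_kE_k<\infty$, and all stepsizes tend to zero.*

**Proof.** Let $s_i=x_i^{(k+1)}-x_i^{(k)}$. The change in $\mathcal L$ is the sum of the changes in the functions $\mathcal L_i(\cdot\,;x_{\mathcal N_i}^{(k)})$, plus the cross term

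$$-\frac1{2\gamma}\sum_{i\ne j}w_{ij}s_i^{\mathrm T}s_j\le\frac1{2\gamma}\sum_i\|s_i\|^2 .$$

Hence

$$\mathcal L(\mathbf x^{(k+1)})-\mathcal L(\mathbf x^{(k)})\le-\sum_{i\in\mathcal S^{(k)}}\left[\rho(\alpha_i^{(k)})-\frac{(\alpha_i^{(k)})^2}{2\gamma}\right]. \tag{3}$$

By Assumption 3.3, for large $k$ each bracket is at least a fixed positive multiple of $(\alpha_i^{(k)})^p$. As $\mathcal L$ is bounded below, $\sum_kE_k<\infty$. The second claim follows from

$$\alpha_i^{(k+1)}\le\theta\alpha_i^{(k)}+\theta^{-1}E_k^{1/p}+\alpha_{\min}^{(k+1)} .\qquad∎$$

The analysis in [2] uses the decrease obtained in one iteration. We use the decrease obtained over twice the recovery time.

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1–3.3 hold. If $\sum_kR_k^{-p}=\infty$, then*

$$\liminf_{k\to\infty}\|\nabla\mathcal L(\mathbf x^{(k)})\|=0. \tag{4}$$

**Proof.** Since the series diverges, every $R_k$ is finite. Suppose that $\|\nabla\mathcal L(\mathbf x^{(k)})\|\ge2\epsilon\sqrt m>0$ for all $k\ge k_1\ge1$. By Lemmas 3.1 and 3.2, we may enlarge $k_1$ so that, for $k\ge k_1$, all stepsizes are less than $1$ and every agent with $\|g_i^{(k)}\|\ge\epsilon$ succeeds.

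Fix $k\ge k_1$, and put $R=R_k$ and $I=\{k,\dots,k+2R-1\}$. Choose $i$ with $\|g_i^{(k)}\|\ge2\epsilon$. There are two cases.

First, suppose that $\|g_i^{(l)}\|<\epsilon$ for some $l\in I$. Then $\|\mathbf x^{(l)}-\mathbf x^{(k)}\|\ge\epsilon/M$. The agents take at most $2mR$ steps during $I$, and their total length is at least $\epsilon/M$. Hölder's inequality gives

$$\sum_{l\in I}E_l\ge(2mR)^{1-p}(\epsilon/M)^p .$$

Otherwise, agent $i$ succeeds throughout $I$. Its stepsize starts at $\theta^R$ or more and remains below $1$, so it meets the cap by iteration $k+R$. It then equals the cap for the rest of $I$, because the cap is nonincreasing. Therefore

$$\sum_{l\in I}E_l\ge\frac{c_{\max}^pR}{k+2R}\ge\frac{c_{\max}^p}3\,R\min\{1/k,\,R^{-p}\}.$$

In both cases,

$$\sum_{l\in I}E_l\ge\eta\sum_{l\in I}\min\{1/l,\,R_l^{-p}\},$$

with $\eta>0$ independent of $k$. Partition $\{k_1,k_1+1,\dots\}$ into consecutive intervals of this form. Lemma 3.2 then shows that $\sum_l\min\{1/l,R_l^{-p}\}$ converges.

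By Cauchy condensation, $\sum_j\min\{1,2^jR_{2^j}^{-p}\}$ converges, and so does $\sum_j2^jR_{2^j}^{-p}$. Condensation again gives $\sum_lR_l^{-p}<\infty$, a contradiction. ∎

## 4 Non-convergence results

Our example has four *runners* and three *sleepers*. The runners travel forever along bounded curves. Each sleeper is adjacent to two runners whose positions cancel most of the time, so that its stepsize collapses. During certain windows the cancellation stops and the sleeper has a large gradient, but the window closes before its stepsize recovers. The windows of the three sleepers cover all late iterations.

### 4.1 A curve with well-separated laps

We work in $\mathbb R^7$ with basis $e_0,\dots,e_6$. The data are signs $\sigma_t\in\{-1,1\}$ with bounded partial sums, and step lengths $a_t>0$ such that

$$a_{t+1}/a_t\in\{\theta,1,\theta^{-1}\},\qquad V:=\sum_{t\ge0}a_t^{p-1}\le V_0 . \tag{5}$$

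Here $V_0\le10^{-3}$ is a sufficiently small constant depending only on $c,p,\theta$. Note that $a_t\le a_t^{p-1}\le V_0$.

The curve must stay far enough from its earlier laps for a smooth function to decrease along it. We arrange this with offsets taken from a Cantor set. Write $v\in[0,1)$ in base $8$, view its digits as vectors $\omega_l\in\{0,1\}^3$, and set

$$Z(v)=\frac1{400}\Big(\mathbf 1+\sum_{l\ge1}(3/8)^l\omega_l\Big)\in[0.0025,\,0.004]^3 .$$

If $v$ and $v'$ first differ at digit $l$, then $|v-v'|\le8^{1-l}$, while the two sums differ by at least $\frac25(3/8)^l$ in some coordinate. Since $(3/8)^2\ge1/8$,

$$\|Z(v)-Z(v')\|\ge\tfrac3{8000}|v-v'|^{1/2}. \tag{6}$$

Put $v_r=V^{-1}\sum_{t<6r}a_t^{p-1}$ and $z(r)=(Z(v_r),Z(v_r))\in\mathbb R^6$.

The polygonal curve $\Gamma$ starts at the origin and is built in *stages* $t=0,1,\dots$. Write $t=6r+j-1$ with $1\le j\le6$, and call $r$ the *sweep* of stage $t$. The stage has two edges.

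1. The *signal edge* consists of $\lceil1/a_t\rceil$ steps of length $a_t$ along $\sigma_te_0$.
2. The *cube edge* raises coordinate $j$ towards $1+z_j(r)$ if $r$ is even, and lowers it towards $z_j(r)$ if $r$ is odd. It takes $\lceil1/(2a_t)\rceil$ steps of length $a_t$, then steps of length $a_{t+1}$ until the target is reached or passed.

The endpoints of steps are called *nodes*, and those of edges *corners*. Let $y(s)$ be the arclength parametrization of $\Gamma$.

The curve is bounded, every edge has length in $[0.99,1.01]$, and consecutive edges are orthogonal. The step length changes only near the midpoint of a cube edge. Coordinates $1,\dots,6$ are nonnegative, and each remains at least $0.0015$ after its first cube edge.

**Lemma 4.1.** *Suppose that $y(s)$ and $y(s')$ lie on edges that are neither equal nor consecutive, in stages $t\le t'$. Then*

$$\sum_{u=t}^{t'}a_u^{p-1}\lesssim\|y(s)-y(s')\|^2 .$$

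**Proof.** Since $V\le1$, we may assume that $\|y(s)-y(s')\|<10^{-3}$.

Number the corners $q=0,1,\dots$. Each lies within $0.01$, coordinatewise, of a point of $\mathbb Z\times\{0,1\}^6$, which we call its rounding. For coordinate $0$, this uses $\sum_ta_t\le V$. The last six coordinates of the rounding determine $\lfloor q/2\rfloor$ modulo $12$, and coordinate $0$ has the parity of $\lceil q/2\rceil$. Thus the rounding determines $q$ modulo $24$.

Two unit edges of $\mathbb Z^7$ without a common endpoint are at distance at least $1$ in the maximum norm. Hence our two edges have endpoints $q<q'$ with $q\equiv q'\pmod{24}$.

The edges meeting at $q$ or $q'$ change only coordinate $0$ and one other coordinate $j$. Consider the triple of coordinates $\{1,2,3\}$ or $\{4,5,6\}$ that does not contain $j$. At $y(s')$, these three coordinates were last set in a common sweep $r'$. They have also been set at $y(s)$, since otherwise the two points would be at least $0.0015$ apart. They were last set there in sweep $r=r'-(q'-q)/12$, which has the parity of $r'$.

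We have $6r\le t$ and $t'\le6r'+9$. Put

$$\Sigma=\sum_{6r\le u<6r'}a_u^{p-1}=V(v_{r'}-v_r).$$

Consecutive step lengths are comparable, so $\sum_{u=t}^{t'}a_u^{p-1}\lesssim\Sigma$. For the same reason, the overshoots of the targets in sweeps $r$ and $r'$ total at most $B\Sigma$, with $B\lesssim1$. By (6) and $\Sigma\le V\le1$,

$$\|y(s)-y(s')\|\ge\tfrac3{8000}\sqrt{\Sigma/V}-B\Sigma\ge\Big(\tfrac3{8000}-B\sqrt{V_0}\Big)\sqrt\Sigma .$$

This proves the claim when $V_0$ is small. ∎

### 4.2 A function that guides coordinate search

We use two classical results from [9, Chapter VI, Theorems 4 and 2].

**Whitney extension.** Let $E\subset\mathbb R^n$ be bounded. Suppose that $F:E\to\mathbb R$ and $P:E\to\mathbb R^n$ satisfy, for some $B$ and all $x,x'\in E$,

$$\|P(x')-P(x)\|\le B\|x'-x\|,\qquad|F(x')-F(x)-P(x)^{\mathrm T}(x'-x)|\le B\|x'-x\|^2. \tag{7}$$

Then some $C^{1,1}$ function on $\mathbb R^n$ has value $F$ and gradient $P$ on $E$.

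**Regularized distance.** For a closed set $E$, there is a function $\Delta$, smooth outside $E$, that lies between two positive multiples of $\operatorname{dist}(\cdot,E)$ and whose derivatives of order $l$ are $O(\operatorname{dist}(\cdot,E)^{1-l})$. In particular, $\Delta^2$ has a bounded Hessian outside $E$ and a gradient of size $O(\operatorname{dist}(\cdot,E))$, so $\Delta^2\in C^{1,1}$.

Set $\lambda=c(1-\theta^{p-1})$ and $\mu=\lambda\theta^2/4$.

**Lemma 4.2.** *There is $\phi\in C^{1,1}(\mathbb R^7)$ with the following property. Let $y(s)$ be a node whose outgoing step has length $a$ and direction $d^+$. Then*

$$\phi(y(s)+ad^+)\le\phi(y(s))-\rho(a)-\mu a^2. \tag{8}$$

*For every other pair $(\alpha,d)\in\{a,a/\theta,a/\theta^2\}\times D_\oplus$,*

$$\phi(y(s)+\alpha d)\ge\phi(y(s))-\rho(\alpha)+\mu\alpha^2. \tag{9}$$

**Proof.** *Values along the curve.* Let $H(a)=ca^{p-1}+\mu a$. Then

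$$aH(a)=\rho(a)+\mu a^2,\qquad H(a)-H(\theta a)\ge\lambda a\quad(0<a\le1).$$

Define a slope $h(s)$, equal to $H(a)$ on steps of length $a$, with one exception. If steps of lengths $a$ and $a/\theta$ meet at $s^*$, then on the side of the shorter steps we use the ramp

$$h(s)=\max\{H(a),\,H(a/\theta)-\lambda|s-s^*|\}.$$

For small $V_0$, each ramp has length at most $1/8$ and stays more than $1/4$ away from the corners. The function $h$ is $\lambda$-Lipschitz.

At a node $s$ with outgoing length $a$, we claim that

$$\int_s^{s+a}h\ge\rho(a)+\mu a^2,\qquad\int_s^{s+\alpha}h\le\rho(\alpha)-\mu\alpha^2\quad\text{for }\alpha\in\{a/\theta,a/\theta^2\}. \tag{10}$$

The first inequality holds because $h\ge H(a)$ on the step. The second is equivalent to $\int_s^{s+\alpha}(H(\alpha)-h)\ge2\mu\alpha^2$, and we have $h\le H(a/\theta)$ on $[s,s+\alpha]$.

If $\alpha=a/\theta^2$, the integrand is at least $\lambda\alpha\ge2\mu\alpha$. If $\alpha=a/\theta$, the integrand is nonnegative. At $u\in[s,s+a]$ it is at least $\lambda a$ off the ramps, and equals $\lambda|u-s^*|$ on a ramp, where $s^*\notin(s,s+a)$. Its integral is therefore at least $\lambda a^2/2=2\mu\alpha^2$. This proves (10).

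*Extension.* Let $I_q$ be the parameter interval of edge $q$, and $d_q$ its direction. Assign to $y(s)$ the value and gradient

$$F(s)=-\int_0^sh,\qquad P(s)=-h(s)\sum_q\max\{0,\,1-4\operatorname{dist}(s,I_q)\}\,d_q .$$

At most two terms of the sum are nonzero, and they are orthogonal. Hence $P$ is Lipschitz in $s$, $\|P(s)\|_\infty=h(s)$, and $F'=P^{\mathrm T}y'$ away from the corners.

We check (7). On equal or consecutive edges, it follows from $|s-s'|\le\sqrt2\|y(s)-y(s')\|$ and

$$F(s')-F(s)-P(s)^{\mathrm T}(y(s')-y(s))=\int_s^{s'}(P(u)-P(s))^{\mathrm T}y'(u)\,du .$$

On other pairs of edges, let $\Sigma\le1$ be the sum in the statement of Lemma 4.1. Since $h\lesssim a_u^{p-1}$ in stage $u$, the quantities $|F(s)-F(s')|$, $\|P(s)\|$ and $\|P(s')\|$ are all $\lesssim\Sigma$. As $\Sigma\le\sqrt\Sigma\lesssim\|y(s)-y(s')\|$, (7) holds again.

Let $\phi_0$ be the resulting extension, with $L_0$-Lipschitz gradient. Set $\phi=\phi_0+\Lambda\Delta^2$, where $\Delta$ is the regularized distance to $\overline\Gamma$ and $\Lambda>0$ is chosen below. Inequality (8) follows from (10).

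*Rejected trial points.* Let $x=y(s)+\alpha d$. We claim that either $x=y(s\pm\alpha)$, or

$$\alpha\lesssim\operatorname{dist}(x,\Gamma)\quad\text{and}\quad P(s)^{\mathrm T}d\ge-H(\alpha). \tag{11}$$

By Lemma 4.1, all edges other than the current one and its neighbors are at distance $\gtrsim\sqrt a$ from $y(s)$. For small $V_0$, they are at distance at least $\alpha$ from $x$.

If $s$ is more than $1/4$ from every corner, then $d$ is either parallel to the edge, so that $x=y(s\pm\alpha)$, or orthogonal to it. In the latter case $P(s)^{\mathrm T}d=0$, and (11) holds.

If $s$ is within $1/4$ of a corner, then $h(s)=H(a)\le H(\alpha)$. Taking that corner as origin, $y(s)$ lies in $a\mathbb Z^7$, and the adjacent edges lie on coordinate half-axes. Each coordinate of $x$ belongs to $a(\mathbb Z+\{0,\pm\theta^{-1},\pm\theta^{-2}\})$, so it is zero or has size $\gtrsim a$. Thus $x$ either satisfies (11) or lies on one of these edges, in which case $x=y(s\pm\alpha)$. The claim follows.

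For $x=y(s+\alpha)$ with $\alpha>a$, inequality (9) is (10). For $x=y(s-\alpha)$, it holds because $F$ decreases and $\rho(\alpha)\ge\mu\alpha^2$. In case (11), there is a fixed $\eta>0$ such that

$$\phi(x)-\phi(y(s))\ge-\rho(\alpha)-\mu\alpha^2-\tfrac12L_0\alpha^2+\Lambda\eta\alpha^2 .$$

A large $\Lambda$ gives (9). ∎

### 4.3 Choice of the step lengths

For the rest of Section 4, let Assumption 3.2 hold and suppose that $\sum_kR_k^{-p}<\infty$. Choose a large $k_0$ with $\beta_{k_0}<\beta_{k_0-1}$, and set

$$\delta=\beta_{k_0},\qquad\delta_\ell=\delta\theta^\ell,\qquad C=48/\theta^2,$$

$$K_\ell=\#\{k:R_k<1+C/\delta_{\ell+1}\},\qquad N_\ell=\lceil K_\ell\delta_\ell\rceil+3\lceil C\rceil .$$

Let the sequence $A_0,A_1,\dots$ consist of $N_0$ copies of $\delta_0$, then $N_1$ copies of $\delta_1$, and so on. We say that $b$ has *level* $\ell$ if $A_b=\delta_\ell$. With $A_{-1}=A_0$, define

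$$a_{4b}=a_{4b+2}=a_{4b+3}=A_b,\qquad a_{4b+1}=A_{b-1}.$$

The ratios are as required in (5), and $a_{4b}=a_{4b+5}$.

If $k$ is counted in $K_\ell$, then $\delta_\ell\lesssim\min\{\delta,1/R_k\}$. Exchanging the order of summation gives

$$V\lesssim\sum_\ell\delta_\ell^{p-1}+\sum_\ell K_\ell\delta_\ell^p\lesssim\delta^{p-1}+\sum_k\min\{\delta,1/R_k\}^p. \tag{12}$$

By dominated convergence, $V\to0$ as $k_0\to\infty$. So (5) holds for large $k_0$.

For a sign sequence $\sigma$, define the *nominal run* as follows. It starts at $-\delta e_6$, fails at iterations $k<k_0$, and moves to the origin at iteration $k_0$. Up to then its stepsizes are $\beta_k$. Afterwards, they are updated without projection. At each node of $\Gamma$, the run fails until its stepsize equals the outgoing length $a$, and then takes that step.

Only the stepsizes $a$, $a/\theta$ and $a/\theta^2$ can occur at that node. Each step takes two iterations, except that it takes one or three where the length changes. We assign these iterations to the edge containing the step.

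The stepsizes $\hat\alpha_k$ of the nominal run do not depend on $\sigma$. Let $Y_\sigma^{(k)}$ be its iterates translated by $\delta e_6$, so that $Y_\sigma^{(0)}=0$.

**Lemma 4.3.** *For large $k_0$, the following hold.*

*(i) For $\ell\ge1$, we have $\alpha_{\min}^{(k)}\le\theta^{C/\delta_\ell}$ from the first iteration with $\hat\alpha_k=\delta_\ell$ onwards.*

*(ii) We have $\alpha_{\min}^{(k)}\le\hat\alpha_k\le\alpha_{\max}^{(k)}$ for all $k$.*

*(iii) There is $\Phi_\sigma\in C^{1,1}$ with the following property. Let $\|v\|<\mu\hat\alpha_k$, and poll $D_\oplus$ on $\Phi_\sigma(x)+v^{\mathrm T}x$ at $Y_\sigma^{(k)}$ with stepsize $\hat\alpha_k$. If the nominal run moves at iteration $k$, then $Y_\sigma^{(k+1)}$ is the only acceptable point. Otherwise no point is acceptable.*

**Proof.** (i) Before using $\delta_\ell$, the run has crossed $N_{\ell-1}$ signal edges with steps $\delta_{\ell-1}$. This takes at least $N_{\ell-1}/\delta_{\ell-1}\ge K_{\ell-1}$ iterations. From then on, $R_k\ge1+C/\delta_\ell$.

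(ii) Only $k>k_0$ needs checking. The lower bound follows from $\alpha_{\min}^{(k_0)}\le\delta$ and from (i), since $\theta^{C/\delta_\ell}\le\delta_\ell$ for small $\delta$.

For the upper bound, let iteration $k$ belong to stage $t$. Then $\hat\alpha_k\lesssim a_t\le\delta$ and $k-k_0\lesssim\sum_{u\le t}1/a_u$. Also $a_t\le a_u/\theta$ for $u\le t$. Hence

$$(1+k)\hat\alpha_k^p\lesssim(1+k_0)\beta_{k_0}^p+V. \tag{13}$$

The sequence $R_k^{-p}$ is monotone and summable, so $R_k\ge k^{1/p}$ for large $k$. The floor therefore decays faster than any power of $k$, and so does

$$\beta_k\le\max\big\{\theta^{k/2}\beta_0,\ \alpha_{\min}^{(\lfloor k/2\rfloor)}\big\}.$$

With (12), this shows that the right side of (13) tends to zero as $k_0\to\infty$. Assumption 3.2 now gives the upper bound.

(iii) Consider the point $-\delta e_6$ and the trial points $-\delta e_6+\beta_kd$ for $k\le k_0$. The only one in $\overline\Gamma$ is the origin, obtained for $k=k_0$ and $d=e_6$. Indeed, coordinate $6$ is nonnegative on $\overline\Gamma$. Moreover, $\overline\Gamma$ meets $\mathbb Re_6$ only at the origin, because coordinate $1$ vanishes only on the first edge.

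Add to $\phi$ smooth nonnegative bumps at the remaining points, with disjoint supports avoiding $\overline\Gamma$. First choose the height at $-\delta e_6$ so that the move to the origin has the margin in (8). Then choose the other heights so that all other trials up to iteration $k_0$ have the margin in (9). The bumps preserve (8) and (9) at the nodes.

Let $\Phi_\sigma$ be the resulting function, translated by $\delta e_6$. The term $v^{\mathrm T}x$ changes each tested difference by less than $\mu\hat\alpha_k^2$, so it changes no outcome. ∎

### 4.4 The seven-agent example

Let $b_0=N_0+N_1$ and $\sigma^0_t=(-1)^t$. For $j=1,2,3$, obtain $\sigma^j$ from $\sigma^0$ by reversing the signs at $t=4b$ and $t=4b+5$, for every $b\ge b_0$ with $b\equiv j\pmod3$. These sequences have bounded partial sums. Write $Y_j$ and $\Phi_j$ for the corresponding runs and functions.

The runs differ only in coordinate $0$, so

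$$Y_0^{(k)}-Y_j^{(k)}=\psi_j^{(k)}e_0 .$$

Call *window $b$* the iterations of the $11$ edges from signal edge $4b$ to signal edge $4b+5$, inclusive. For $b\ge b_0$ with $b\equiv j$, the number $\psi_j$ rises from $0$ to at least $2$ on the first of these edges. It is constant until the last one, on which it returns exactly to $0$ because $a_{4b}=a_{4b+5}$. Outside these windows, $\psi_j=0$.

Signal edge $4(b+1)$ ends before signal edge $4b+5$ begins. Consequently,

$$\max_{1\le j\le3}\psi_j^{(k)}\ge2\quad\text{for all large }k. \tag{14}$$

Define *sleeper $j$* as an agent that starts at $0$ and follows Algorithm 1 with $D_\oplus$, using at iteration $k$ the local function

$$x\mapsto-\frac1{4\gamma}\psi_j^{(k)}e_0^{\mathrm T}x. \tag{15}$$

It can succeed only along $e_0$, and only when $\psi_j^{(k)}>0$. Its iterates are thus uniquely determined, and have the form $\xi_j^{(k)}e_0$ with $\xi_j^{(k)}$ nondecreasing.

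**Lemma 4.4.** *For large $k_0$, the limits $\xi_j^\infty=\lim_k\xi_j^{(k)}$ are finite, and*

$$\frac1{4\gamma}\sum_{j=1}^3\big(\xi_j^\infty-\xi_j^{(k)}\big)<\mu\hat\alpha_k\quad\text{for all }k .$$

**Proof.** In window $b$, all steps of the nominal run have length at least $A_{b+1}$. The window therefore lasts at most $22.22/A_{b+1}+5\le23/A_{b+1}$ iterations. The gap between windows $b$ and $b+3$ has $13$ edges, with steps of length at most $A_b$. It lasts at least $25.74/A_b-7\ge25/A_b$ iterations.

Fix $j$, and call $\log_\theta\alpha$ the *depth* of sleeper $j$ when its stepsize is $\alpha$. An iteration lowers the depth by at most $1$. A failure raises it by at least $1$, unless the floor is reached. For $b\equiv j$, let $U_b$ be the depth at the start of window $b$. The sleeper fails throughout the following gap. If $b$ has level at least $1$, Lemma 4.3(i) gives

$$U_{b+3}\ge\min\left\{\frac C{A_b},\ U_b-\frac{23}{A_{b+1}}+\frac{25}{A_b}\right\}.$$

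Put $\nu_b=A_bU_b$. This inequality has two consequences.

- If $b$ and $b+3$ have the same level, then $\nu_{b+3}\ge\min\{C,\nu_b+2\}$.
- If their levels differ and $\nu_b\ge C$, then $A_{b+3}=\theta A_b$ and $\nu_{b+3}\ge\theta C-23\ge24/\theta$.

At the first $b\equiv j$ of level $1$, the sleeper has never succeeded. Its stepsize is at most $\delta$, so $\nu_b\ge0$. Each level has at least $\lceil C\rceil$ indices congruent to $j$. By induction, $\nu_b\ge C$ at the last such index of every level $\ell\ge1$, and $\nu_b\ge24/\theta$ for all $b\ge b_0$ with $b\equiv j$.

Throughout window $b\ge b_0$, the depth is therefore at least

$$\frac{24}{\theta A_b}-\frac{23}{A_{b+1}}\ge\frac1{A_b}.$$

For small $\delta$, the sleeper travels at most $23(\theta A_b)^{-1}\theta^{1/A_b}\le A_b^3$ in that window.

Finally, let iteration $k$ belong to one of the stages $4b,\dots,4b+3$, taking $b=0$ if $k\le k_0$. All windows of index less than $b-1$ have ended. Since $\sum_{b'\ge0}A_{b'}\le V\le1$, the remaining travel of the three sleepers is at most $A_{b-1}^2\le\delta A_{b-1}$. On the other hand, $\hat\alpha_k\ge A_{b+1}\ge\theta^2A_{b-1}$. The result follows once $\delta<4\gamma\mu\theta^2$. ∎

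**Theorem 4.1.** *Fix $\gamma$, $\theta$, $\alpha^{(0)}$ and parameters satisfying Assumption 3.2 with $\sum_kR_k^{-p}<\infty$. There are a tree of seven agents, a mixing matrix, and coercive functions $f_1,\dots,f_7\in C^{1,1}(\mathbb R^7)$ such that Algorithm 1, started at $0$ with poll sets $D_\oplus$, has bounded iterates and satisfies*

$$\|\nabla\mathcal L(\mathbf x^{(k)})\|\ge\frac1{2\gamma}\quad\text{for all large }k .$$

**Proof.** For $j=1,2,3$, join agent $j$ to agents $7$ and $j+3$. Give every edge weight $1/4$. The resulting stochastic matrix has a positive diagonal, and its smallest eigenvalue is $(1-\sqrt2)/4$.

Let $Q_i(x)=\frac{1-w_{ii}}{2\gamma}\|x\|^2$. For $j=1,2,3$, define

$$\begin{aligned}
f_j(x)&=-Q_j(x),\\
f_{j+3}(x)&=\Phi_j(-x)+\tfrac1{4\gamma}\xi_j^\infty e_0^{\mathrm T}x-Q_{j+3}(x),\\
f_7(x)&=\Phi_0(x)+\tfrac1{4\gamma}(\xi_1^\infty+\xi_2^\infty+\xi_3^\infty)e_0^{\mathrm T}x-Q_7(x).
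\end{aligned}$$

We show by induction that

$$x_j^{(k)}=\xi_j^{(k)}e_0,\qquad x_{j+3}^{(k)}=-Y_j^{(k)},\qquad x_7^{(k)}=Y_0^{(k)},$$

with the stepsizes of the sleepers and of the nominal run, respectively. This is true for $k=0$. Suppose that it holds at iteration $k$.

The neighbors of agent $j\le3$ have positions summing to $\psi_j^{(k)}e_0$. Its local function is therefore (15), and it behaves as sleeper $j$. The other local functions are

$$\begin{aligned}
\mathcal L_{j+3}(x)&=\Phi_j(-x)+\tfrac1{4\gamma}\big(\xi_j^\infty-\xi_j^{(k)}\big)e_0^{\mathrm T}x,\\
\mathcal L_7(x)&=\Phi_0(x)+\tfrac1{4\gamma}\sum_{j=1}^3\big(\xi_j^\infty-\xi_j^{(k)}\big)e_0^{\mathrm T}x .
\end{aligned}$$

By Lemma 4.4, Lemma 4.3(iii) and the symmetry of $D_\oplus$, these agents follow their nominal runs. By Lemma 4.3(ii), their next stepsize is $\hat\alpha_{k+1}$. This completes the induction.

The iterates are thus bounded. Since $g_j^{(k)}=-\psi_j^{(k)}e_0/(4\gamma)$, the gradient bound follows from (14).

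The stepsizes are bounded as well, so all iterates and trial points lie inside some ball. Multiply each $f_i$ by a smooth compactly supported function equal to $1$ on this ball, and add the squared distance to the ball. The functions become coercive, they remain $C^{1,1}$, and the run is unchanged. ∎

Theorem 4.1 applies to $\alpha_{\min}^{(k)}=0$ and $\alpha_{\max}^{(k)}=\infty$, which is the adaptive variant of DDS-L tested in [2, Section 5]. Combining it with Theorem 3.1 gives the characterization.

**Corollary 4.1.** *Fix parameters satisfying Assumptions 3.2 and 3.3. Then (4) holds for all dimensions, networks, starting points, functions and poll sets satisfying Assumptions 2.1 and 3.1 if and only if $\sum_kR_k^{-p}=\infty$. For a floor proportional to $\exp(-k^\tau)$ with $\tau>0$, this is the case if and only if $\tau\le1/p$.*

## 5 A lower bound for convex problems

The example of Section 4 is nonconvex and relies on an exact cancellation. We now show that removing the floor also harms simple convex problems. An agent's stepsize shrinks while it waits for information, and the time it then needs to recover lengthens the wait of the next agent.

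**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold with $p<2$ and $\alpha_{\min}^{(k)}=0$ for all $k$. Suppose that every $f_i$ with $i\ne1$ is convex, differentiable, and minimized at $x^{(0)}$. Then an agent at graph distance $j\ge1$ from agent $1$ has no success before iteration $(2/p)^{j-j_0}$. The constant $j_0$ depends only on $c,p,\theta,\gamma,\alpha^{(0)}$ and $c_{\max}$.*

**Proof.** Let $T_j$ be the first iteration at which an agent at distance at least $j$ succeeds, with $T_j=\infty$ if there is none. Suppose that $T=T_{j+1}$ is finite, and let $i$ be such an agent for $T_{j+1}$. It is still at $x^{(0)}$, its stepsize is $\beta_T$, and

$$g_i^{(T)}=\frac1\gamma\sum_{l\in\mathcal N_i}w_{il}\big(x^{(0)}-x_l^{(T)}\big).$$

As $\mathcal L_i$ is convex, success requires $\rho(\beta_T)\le\beta_T\|g_i^{(T)}\|$. Some neighbor has therefore moved by at least $c\gamma\beta_T^{p-1}$.

That neighbor is at distance at least $j$, so $T_j<T$. At iteration $T_j$, it was at $x^{(0)}$ with stepsize $\beta_{T_j}$. Stepsizes grow by a factor of at most $1/\theta$ per iteration, and hence

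$$c\gamma\,\beta_T^{p-1}\le\frac{\beta_{T_j}\theta^{T_j-T}}{1-\theta}. \tag{16}$$

With a zero floor, $\eta\theta^k\le\beta_k\le\alpha^{(0)}\theta^k$, where

$$\eta=\min\Big\{\alpha^{(0)},\ \inf_kc_{\max}(1+k)^{-1/p}\theta^{-k}\Big\}>0 .$$

Taking logarithms in (16) gives $pT_{j+1}\ge2T_j-B$, for a constant $B\ge0$ depending only on the listed parameters. Equivalently,

$$T_{j+1}-\frac B{2-p}\ge\frac2p\left(T_j-\frac B{2-p}\right).$$

We have also shown that $T_j\ge j$. The result follows with $j_0=\lceil B/(2-p)\rceil+1$. ∎

**Corollary 5.1.** *Use the parameters of Theorem 5.1 on a path of $m\ge3$ agents with edge weights $1/3$. Let $n=1$, $x^{(0)}=0$, $f_1(x)=\frac12(x-1)^2$ and $f_2=\dots=f_m=0$. Then*

$$\|\nabla\mathcal L(\mathbf x^{(k)})\|\ge\epsilon_m:=\frac1{(1+3\gamma m)\sqrt m}\qquad\text{for all }k\le(2/p)^{m-1-j_0}.$$

**Proof.** For these $k$, we have $x_m=0$ by Theorem 5.1. The gradient $g=\nabla\mathcal L(\mathbf x)$ satisfies

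$$\sum_ig_i=x_1-1,\qquad3\gamma\sum_{i>j}g_i=x_{j+1}-x_j .$$

Adding these identities gives $1=|x_m-1|\le(1+3\gamma m)\sqrt m\,\|g\|$. ∎

In this family, the initial gap in $\mathcal L$ is $1/2$ and the constant $M$ does not depend on $m$. The exponential delay is caused by the missing floor. To see this, take a floor and a cap both proportional to $(1+k)^{-\tau}$, with $1/2<\tau<1/p$. By Lemma 3.1, after polynomially many iterations in $m$, some agent succeeds whenever $\|\nabla\mathcal L\|\ge\epsilon_m$. By (3), the sum of $\rho(\alpha_{\min}^{(k)})$ over those iterations is $O(m)$. The gradient norm thus falls below $\epsilon_m$ within polynomially many iterations.

The constant $j_0$ can be large. For the values $c=10^{-8}$, $p=1.8$ and $\theta=1/2$ of [2], with $\gamma=\alpha^{(0)}=1$ and no cap, the proof gives $j_0$ close to $140$. With those values, the bound matters only on networks of large diameter.

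## 6 Conclusion

Under Assumptions 3.2 and 3.3, we have characterized the floors for which adaptive DDS-L is guaranteed to approach stationarity of its penalty function along a subsequence. The floor can be lowered from $k^{-1/p}$ to $\exp(-k^{1/p})$, and no floor violating (2) preserves the guarantee. For $p<2$, removing it can also cause a delay exponential in the network diameter on convex quadratics.

Two questions remain open here. The counterexample is nonconvex and only $C^{1,1}$, so convex or analytic problems may converge under a weaker condition. The base $2/p$ in Theorem 5.1 equals $1$ for quadratic forcing functions, and we do not know whether an exponential delay occurs in that case.
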